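# A Short Proof of the Convergence Bounds for Truncated Quantization of Heavy-tailed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating gradients before quantizing them reduces the cost of communication in distributed learning. Yan, Li, Xiao, Hou and Song bounded the convergence error of this scheme for gradients with power-law tails, under uniform, nonuniform and bi-scaled quantization. We obtain all three bounds, with their exact constants, from one short argument. It rests on two facts: truncation cannot increase variance, and the prescribed threshold makes the truncation error a fixed multiple of the rounding bound. The argument needs only pairwise independence between clients. An example shows that independence between clients cannot be dropped, and we give the bound that holds without it.

## I. Introduction

In distributed stochastic gradient descent (DSGD), every client sends a gradient to a server in every round. Stochastic quantization [1] shortens these messages, but a few large entries can force a coarse grid on all the others. Truncating the entries first allows a finer grid at the price of a bias. Yu, Wu and Huang [2] analyzed this combination for variance-reduced methods.

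Yan et al. [3] studied it for DSGD with power-law gradient tails. Their Theorems 1–3 give one convergence bound for three different quantizers. Their proof measures the error of the compressed gradient from the raw stochastic gradient, adds the sampling variance, and divides by the number of clients. That step is stated as an identity, with no treatment of the cross terms between sampling and truncation or between clients. A separate parameter calculation follows for each quantizer. A companion paper [4] uses the same argument for Laplace gradients, and we know of no other proof.

We measure the error from the *truncated mean gradient* instead, so the cross term between sampling and truncation never arises. The contributions are these:

(1) We prove the three bounds together by a variance estimate, a bias estimate, a descent step and one integral. The whole argument is in Appendices A and B.

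(2) The proof in [3] applies its gradient model conditionally on the current iterate. Under that reading the bounds have a two-line proof, because the model forces the true gradient to vanish. Our main proof uses a weaker hypothesis and does not rely on this degeneracy.

(3) We show that the bound can fail without independence between clients, and we correct it for that case.

The tools are known. The variance inequality for nonexpansive maps is applied to clipping in [5, Lemma A.1] and in [6]. The descent step is the usual one for biased SGD, in the form of Ajalloeian and Stich [7]. Both are proved below. Our counterexample builds on the clipping bias under asymmetric noise studied in [8], [9].

## II. Problem Formulation

There are $N$ clients, equally weighted as in the analysis of [3]. Client $i$ samples from a distribution $\mathcal D^{(i)}$, and the objective is

$$
F(\theta)=\frac1N\sum_{i=1}^N \mathbb E_{\xi\sim\mathcal D^{(i)}}[\ell(\theta;\xi)],\qquad \theta\in\mathbb R^d, \tag{1}
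$$

with minimizer $\theta^*$. The initial point $\theta_0$ is fixed. In round $t$, client $i$ computes $g_t^{(i)}$, the average of $\nabla\ell(\theta_t;\xi)$ over $B$ fresh independent samples. This is an unbiased estimate of its local gradient. We write $\mathbb E_t$ for expectation given everything before round $t$, and $\operatorname{Var}_t X=\mathbb E_t\|X-\mathbb E_tX\|^2$.

**Assumption 1 (Bounded Variance).** For all $i$ and $t$, $\ \mathbb E_{\xi\sim\mathcal D^{(i)}}\|\nabla\ell(\theta_t;\xi)-\nabla F(\theta_t)\|^2\le\sigma^2$.

**Assumption 2 (Smoothness).** $\nabla F$ is $\nu$-Lipschitz.

As in the proof in [3], the learning rate satisfies $0<\eta\le1/\nu$. Since the mean minimizes mean squared distance, the sampling model and Assumption 1 give

$$
\frac1N\sum_{i=1}^N\mathbb E_t g_t^{(i)}=\nabla F(\theta_t),\qquad \operatorname{Var}_t g_t^{(i)}\le\frac{\sigma^2}{B}. \tag{2}
$$

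In [3], the gradient entries are taken to be i.i.d. with a symmetric density. This can be read conditionally on $\theta_t$ or unconditionally. Both readings imply the following unconditional statement.

**Assumption 3 (Gradient Model).** There is an even density $p$ such that, in each round:

(a) every entry of every $g_t^{(i)}$ has density $p$;

(b) in each coordinate, the entries of any two different clients are independent.

## III. Truncated Quantizer and Its Convergence Error

We first recall the algorithm and then bound its error for any threshold and quantization density.

### A. Two-Stage Quantizer

**Gradient Truncation.** The map $\mathcal T_\alpha[x]=\max\{-\alpha,\min\{x,\alpha\}\}$ acts on each entry. It is odd and 1-Lipschitz.

**Gradient Quantization.** Each $x\in(-\alpha,\alpha)$ is assigned an interval $[l,r]\ni x$, and the quantization density is $\lambda_s(x)=1/(r-l)$. For a codebook with $s$ cells, this interval is the cell containing $x$. The output $\mathcal Q[x]$ is $r$ with probability $(x-l)/(r-l)$, and is $l$ otherwise. The points $\pm\alpha$ are left unchanged. Thus

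$$
\mathbb E\,\mathcal Q[x]=x,\qquad \mathbb E(\mathcal Q[x]-x)^2=(x-l)(r-x)\le\frac1{4\lambda_s(x)^2}. \tag{3}
$$

With fresh independent randomness for each rounding, the algorithm is

$$
\hat g_t^{(i)}=\mathcal Q\big[\mathcal T_\alpha[g_t^{(i)}]\big],\qquad 
\bar g_t=\frac1N\sum_{i=1}^N\hat g_t^{(i)},\qquad 
\theta_{t+1}=\theta_t-\eta\bar g_t .
$$

### B. Performance Analysis

Define the rounding bound and the truncation error of one entry by

$$
V=\int_{-\alpha}^{\alpha}\frac{p(x)}{4\lambda_s(x)^2}\,dx,\qquad 
\tau=\int_{|x|>\alpha}(|x|-\alpha)^2p(x)\,dx. \tag{4}
$$

Points where $p=0$ are omitted from such integrals.

**Lemma 1.** *Under Assumptions 1–3, if $V$ and $\tau$ are finite, then*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2
\le\frac{2[F(\theta_0)-F(\theta^*)]}{T\eta}
+\eta\nu\Big(\frac{\sigma^2}{NB}+\frac{dV}{N}\Big)+\frac{d\tau}{N}. \tag{5}
$$

Replacing $\eta\nu$ by 1 gives the right-hand side of [3, Lemma 2]. The extra factor shows that a small learning rate suppresses the sampling and rounding terms. The proof is in Appendix A.

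## IV. Convergence with the Prescribed Parameters

We now adopt the power-law tail of [3]:

$$
p(x)=\rho(\gamma-1)g_{\min}^{\gamma-1}|x|^{-\gamma}\qquad\text{for }|x|>g_{\min}. \tag{6}
$$

We allow every $\gamma>3$, whereas [3] takes $3<\gamma\le5$. Put

$$
Q=\frac{s^2V}{\alpha^2},\qquad 
\mathcal E_{DSGD}=\frac{2[F(\theta_0)-F(\theta^*)]}{T\eta}+\frac{\sigma^2}{NB}.
$$

Each design in [3] uses a threshold $\alpha>g_{\min}$ satisfying

$$
\boxed{\ \alpha=g_{\min}\Big[\frac{2\rho s^2}{(\gamma-2)Q}\Big]^{\frac1{\gamma-1}}\ } \tag{7}
$$

**Theorem 1.** *Let Assumptions 1–3 and Eq. (6) hold. For any quantization density and any $\alpha>g_{\min}$ satisfying Eq. (7),*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta_t)\|^2
\le\mathcal E_{DSGD}
+(\gamma-1)\,Q^{\frac{\gamma-3}{\gamma-1}}\,
\frac{d\,g_{\min}^2(2\rho)^{\frac2{\gamma-1}}s^{\frac{6-2\gamma}{\gamma-1}}}{N(\gamma-3)(\gamma-2)^{\frac2{\gamma-1}}}. \tag{8}
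$$

The reason is that Eq. (7) says exactly $\tau=2V/(\gamma-3)$, whatever the quantizer. The proof is in Appendix B. To recover the theorems of [3], it remains to read off $Q$.

### A. Truncated Uniform Quantization

For $\lambda_s=s/(2\alpha)$, Eq. (4) gives $Q=\int_{-\alpha}^{\alpha}p$. This is the quantity $Q_U(\alpha)$ of [3], so Eq. (8) is their Theorem 1.

### B. Truncated Nonuniform Quantization

Let $I=\int_{-\alpha}^{\alpha}p^{1/3}$, and take the cube-root density $\lambda_s=s\,p^{1/3}/I$, which goes back to Panter and Dite [10]. Then $V=I^3/(4s^2)$ and $Q=I^3/(2\alpha)^2$. This is the quantity $Q_N(\alpha)$ of [3], so Eq. (8) is their Theorem 2. Their bi-scaled Theorem 3 is read off in Appendix D.

The cube-root density is an idealization, in [3] as here, because the density of a finite codebook is a step function. The following supplement, proved in Appendix C, removes the idealization for large $s$. It makes no claim for small $s$.

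**Proposition 1.** *In the setting of Theorem 1 with $Q=Q_N(\alpha)$, let $p$ be continuous and positive. Split $[-\alpha,\alpha]$ into $s$ cells on each of which $\int p^{1/3}=I/s$. There is an $s_0$, depending only on $p$, such that Eq. (8) holds for this codebook whenever $s\ge s_0$.*

### C. Role of the Gradient Model

The bounds in [3] are derived by taking expectations, but are printed without an expectation on the left. Their one-step estimate integrates against $p$ with $\theta_t$ held fixed. Under that conditional reading, the printed form is immediate.

**Proposition 2.** *If every gradient entry has the even density $p$ conditionally on $\theta_t$, then Eq. (8) holds almost surely without the expectation, however the gradients are rounded.*

*Proof.* Symmetry gives $\mathbb E[g_t^{(i)}\mid\theta_t]=0$ for every $i$. By Eq. (2), $\nabla F(\theta_t)=0$ almost surely, and the right-hand side of Eq. (8) is nonnegative. ∎

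Assumption 3 does allow a nonzero gradient, as Section V shows. It is still restrictive. If $N\ge2$ and all clients share one data distribution, it gives $\mathbb E\|\nabla F(\theta_t)\|^2=\mathbb E\langle g_t^{(1)},g_t^{(2)}\rangle=0$. The next statement, also proved in Appendix B, avoids this restriction.

**Corollary 1.** *Theorem 1 holds without Assumption 3(b) if $\rho$ is replaced by $N\rho$ in Eqs. (7) and (8).*

The factor $1/N$ in the compression term then becomes $N^{-(\gamma-3)/(\gamma-1)}$.

## V. Examples

We use one construction to show that Assumption 3 allows a nonzero gradient and that part (b) cannot be deleted.

**Setting.** Take $d=B=1$, an even density satisfying Eq. (6), and the uniform quantizer with a threshold $\alpha>g_{\min}$ satisfying Eq. (7). This threshold does not depend on $N$. Let $M$ be the median of $p$ restricted to $(\alpha,\infty)$. Let $\phi$ be the odd function equal to $0$ on $[0,\alpha]$ and to $\frac12\operatorname{sgn}(x-M)$ on $(\alpha,\infty)$. Define

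$$
p_\theta(x)=p(x)\big[1+\phi(x)\sin\theta\big].
$$

This density has second moment $\int x^2p<\infty$ and mean $\mu\sin\theta$, where $\mu=\int_\alpha^\infty|x-M|\,p(x)\,dx>0$. Since $\int_\alpha^\infty\phi p=0$, a truncated sample from $p_\theta$ has the same law as a truncated sample from $p$.

Let $G(\theta,\cdot)$ be the quantile function of $p_\theta$, which is continuous in $\theta$, and let $\xi$ be uniform on $(0,1)$. The two losses

$$
\ell_1(\theta;\xi)=\int_0^\theta G(u,\xi)\,du,\qquad \ell_0(\theta;\xi)=\theta\,G(0,\xi)
$$

have derivatives with densities $p_\theta$ and $p$, respectively. Give $\ell_1$ to $n$ clients and $\ell_0$ to the others, treating the subscript as part of the sample. Then $F(\theta)=\frac{n\mu}{N}(1-\cos\theta)$. Assumptions 1 and 2 hold with $\sigma^2=2\int x^2p+2\mu^2$ and $\nu=\mu$. Take $\theta_0=\theta^*=0$ and $\eta=\min\{1/\mu,1/\alpha\}$.

The law of the messages is symmetric and does not depend on $\theta_t$, so $\theta_t$ is a symmetric random walk. Hence $\mathbb E\sin\theta_t=0$, and every gradient has unconditional density $p$. This is Assumption 3(a).

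Moreover, $\mathbb E\cos2\theta_t=\chi^t$, where $\chi=\mathbb E\cos(2\eta\bar g_0)$. We have $|\chi|<1$, because $|2\eta\bar g_0|\le2$ and $\bar g_0\ne0$ with positive probability. Therefore

$$
\mathbb E\,F'(\theta_t)^2=\frac{n^2\mu^2}{2N^2}(1-\chi^t)\longrightarrow\frac{n^2\mu^2}{2N^2}.
$$

**Independent clients.** For $n=1$, the other clients' gradients do not depend on the iterate. Thus Assumption 3(b) holds as well, and the gradient does not vanish.

**Dependent clients.** For $n=N$, the left-hand side of Eq. (8) tends to $\mu^2/2$ as $T\to\infty$. The right-hand side is a constant divided by $N$. So Eq. (8) fails for large $N$ and $T$, although every hypothesis other than Assumption 3(b) holds.

## VI. Conclusion

The three convergence bounds of [3] follow from the nonexpansiveness of truncation and the identity $\tau=2V/(\gamma-3)$. The proof also shows where the gradient model matters: symmetry and independence between clients serve only to divide the truncation term by $N$. Without that independence, the same proof gives the bound with $N\rho$ in place of $\rho$.

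## VII. Appendix

### A. Proof of Lemma 1

Fix $t$, and write $g_i=g_t^{(i)}$, $h_i=\mathcal T_\alpha[g_i]$, $\hat g_i=\mathcal Q[h_i]$ and $m=\mathbb E_t\bar g_t$.

*Variance.* Measure $\hat g_i$ from the point $c_i=\mathcal T_\alpha[\mathbb E_tg_i]$. The rounding error has mean zero given $g_i$ and the past, so

$$
\operatorname{Var}_t\hat g_i\le\mathbb E_t\|\hat g_i-c_i\|^2=\mathbb E_t\|\hat g_i-h_i\|^2+\mathbb E_t\|h_i-c_i\|^2 .
$$

The first term has expectation at most $dV$, by Eq. (3) and Assumption 3(a). The second is at most $\operatorname{Var}_tg_i\le\sigma^2/B$, because $\mathcal T_\alpha$ is 1-Lipschitz. The clients sample and round independently given the past, so

$$
\mathbb E\operatorname{Var}_t\bar g_t\le\frac{\sigma^2}{NB}+\frac{dV}{N}. \tag{9}
$$

*Bias.* Each entry of $h_i-g_i$ is an odd function of the corresponding entry of $g_i$. By Assumption 3, it has mean zero and second moment $\tau$, and is uncorrelated with the same entry of any other client. Eq. (2) and Jensen's inequality give

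$$
\mathbb E\|m-\nabla F(\theta_t)\|^2
=\mathbb E\Big\|\mathbb E_t\frac1N\sum_i(h_i-g_i)\Big\|^2
\le\mathbb E\Big\|\frac1N\sum_i(h_i-g_i)\Big\|^2=\frac{d\tau}{N}. \tag{10}
$$

*Descent.* By smoothness and $\eta\nu\le1$,

$$
\begin{aligned}
\mathbb E_tF(\theta_{t+1})-F(\theta_t)
&\le-\eta\langle\nabla F(\theta_t),m\rangle+\frac{\nu\eta^2}{2}\big(\|m\|^2+\operatorname{Var}_t\bar g_t\big)\\
&\le\frac\eta2\Big(\|m-\nabla F(\theta_t)\|^2-\|\nabla F(\theta_t)\|^2+\eta\nu\operatorname{Var}_t\bar g_t\Big).
\end{aligned}
$$

All terms are integrable, since the updates are square integrable and $F$ is smooth. Take expectations, insert Eqs. (9) and (10), and sum over $t<T$. Using $F(\theta_T)\ge F(\theta^*)$ gives Eq. (5). ∎

### B. Proof of Theorem 1 and Corollary 1

Raising Eq. (7) to the power $\gamma-1$ gives

$$
V=\frac{Q\alpha^2}{s^2}=\frac{2\rho\,g_{\min}^{\gamma-1}}{\gamma-2}\,\alpha^{3-\gamma}. \tag{11}
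$$

By Eq. (6), an entry exceeds $x\ge g_{\min}$ in absolute value with probability $2\rho(g_{\min}/x)^{\gamma-1}$. Hence

$$
\tau=\int_\alpha^\infty2(x-\alpha)\cdot2\rho\Big(\frac{g_{\min}}x\Big)^{\gamma-1}dx
=\frac{4\rho\,g_{\min}^{\gamma-1}\alpha^{3-\gamma}}{(\gamma-2)(\gamma-3)}=\frac{2V}{\gamma-3}.
$$

Since $\eta\nu\le1$, the right-hand side of Eq. (5) is at most

$$
\mathcal E_{DSGD}+\frac{d(V+\tau)}N=\mathcal E_{DSGD}+\frac{\gamma-1}{\gamma-3}\cdot\frac{dQ\alpha^2}{Ns^2}.
$$

Substituting Eq. (7) for $\alpha$ gives Eq. (8). ∎

For Corollary 1, note that Assumption 3(b) was used only in the last equality of Eq. (10). Without it, convexity bounds that expression by $d\tau$, so Lemma 1 holds with $N\tau$ in place of $\tau$. As $\tau$ is linear in $\rho$, the calculation above applies with $N\rho$ in place of $\rho$. ∎

### C. Proof of Proposition 1

Appendix A uses only two properties of the rounding: it is unbiased, and its mean squared error per entry is at most $V$. We check the second for $V=I^3/(4s^2)$.

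Suppose that $\max p\le\frac32\min p$ on a cell $[l,r]$. Then

$$
\int_l^r(x-l)(r-x)p(x)\,dx
\le\frac{(r-l)^3}{6}\max p
\le\frac{(r-l)^3}{4}\min p
\le\frac14\Big(\int_l^rp^{1/3}\Big)^3=\frac Vs .
$$

It therefore suffices to show that every cell has this property when $s$ is large. Below, $C_1$ and $C_2$ are positive constants depending only on $p$.

Eq. (11) gives $I/s=C_1s^{-1/3}\alpha^{1-\gamma/3}$. We also have

$$
(1+|x|)\,p(x)^{1/3}\ge C_2\,\alpha^{1-\gamma/3}\qquad\text{for }|x|\le\alpha.
$$

For $|x|>g_{\min}$, this follows from Eq. (6) and $\gamma>3$. For $|x|\le g_{\min}$, it holds because $p$ is bounded below there and $\alpha^{1-\gamma/3}\le g_{\min}^{1-\gamma/3}$.

In the coordinate $u=\operatorname{sgn}(x)\log(1+|x|)$, every cell thus has length

$$
\int_l^r\frac{dx}{1+|x|}\le\frac{I/s}{C_2\,\alpha^{1-\gamma/3}}=\frac{C_1}{C_2}\,s^{-1/3}.
$$

As a function of $u$, $\log p$ is continuous and has bounded derivative in both tails, so it is uniformly continuous. For large $s$, its oscillation on every cell is therefore at most $\log\frac32$. ∎

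### D. Truncated BiScaled Quantization

Fix $k\in(0,1)$, and set $k_1=k$ and $k_2=1-k$. Let $P_1$ and $P_2$ be the masses of $p$ on $\{|x|\le k\alpha\}$ and $\{k\alpha<|x|\le\alpha\}$. Put $J=\sum_{j=1}^2P_j^{1/3}k_j^{2/3}$.

On region $j$, the bi-scaled density of [3] equals $s(P_j/k_j)^{1/3}/(2\alpha J)$. Eq. (4) gives

$$
Q=\sum_{j:\,P_j>0}P_j\,J^2\Big(\frac{k_j}{P_j}\Big)^{2/3}=J^3 .
$$

This is the quantity $Q_B(\alpha,k)$ of [3]. With their choice $k=k^*$, Eq. (8) is their Theorem 3. ∎
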